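# A Short Proof of the Estimation Error Bounds for Positive-Unlabeled Learning against Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Positive-unlabeled (PU) learning can be made robust to adversarial perturbations by adding the TRADES regularizer. For linear classifiers, Shibazaki, Kawamoto and Kera bounded the estimation errors of supervised TRADES and of two PU variants, and found an unlabeled sample size beyond which the PU bounds are smaller. Their proof develops a separate uniform deviation bound for each method. We give one short argument for all three, with smaller constants, that quotes only McDiarmid's inequality. It rests on two observations: the clipping in non-negative PU learning needs to be controlled at a single classifier, and one replacement step does the work of symmetrization and both contraction lemmas. The sample-size theorem then follows by subtraction. We also correct an explicit complexity estimate in the original analysis, which holds for $\ell_p$-bounded weights with $p\ge2$ but fails for $p=1$.

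**Keywords:** positive-unlabeled learning, adversarial robustness, estimation error, Rademacher complexity

## 1 Introduction

When negative labels are expensive, a classifier can be trained from positive and unlabeled data alone. When its inputs may be perturbed, it must also be robust. Shibazaki, Kawamoto and Kera [1] meet both needs by combining the unbiased (uPU) and non-negative (nnPU) risk estimators with TRADES.

Their main theoretical result [1, Theorem 5.8] says how many unlabeled samples make the PU estimation error bounds smaller than the bound for supervised, or positive-negative (PN), learning. Almost all the work lies in the three bounds being compared [1, Theorems 5.2, 5.4, 5.6]. Each is derived from a two-sided uniform deviation lemma, which uses a ghost sample, scalar and vector contraction, and an adversarial Rademacher bound. For nnPU, the deviation is further split into four suprema.

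Much less is needed. An empirical risk minimizer can fail only if some classifier's risk is underestimated or the best classifier's risk is overestimated. Clipping only raises the estimate, so it matters only at the best classifier. What remains is a single one-sided supremum of an unbiased sum, whose terms depend on the weights through just two numbers.

This note makes the following contributions.

- We prove the three estimation error bounds together, under the original hypotheses and with smaller constants (Theorem 4.1). The only auxiliary lemma is proved from scratch in a few lines.
- We recover the sample-size theorem with exactly the original threshold (Theorem 4.3).
- We show that the explicit supervised bound in [1] is false for $\ell_1$-bounded weights (Proposition 4.4), and give explicit bounds valid for every $p\ge1$.

## 2 Related Work

This section reviews the two lines of work behind [1] and identifies the ideas we borrow.

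### 2.1 Positive-Unlabeled (PU) Learning

The uPU estimator is due to du Plessis et al. [2]. Niu et al. [3] introduced the comparison of PU and PN learning through estimation error bounds, and the final subtraction in our proof is theirs.

Kiryo et al. [4] proposed nnPU. They noted that it dominates uPU and that the clipped quantity has a non-negative mean. Their error bound passes through a two-sided uniform deviation of the clipped risk. It requires a positive lower bound on the negative-class risk, and it carries doubled complexity terms and a bias term. The bound of Lu et al. [5] for more general corrections has the same form. We use the two observations of [4] to avoid that uniform deviation altogether.

### 2.2 Adversarial Training and Its Generalization Bounds

TRADES was proposed by Zhang et al. [6]. An $\ell_\infty$ perturbation of radius $\varepsilon$ moves a linear score by at most $\varepsilon\|\boldsymbol w\|_1$. This fact underlies the Rademacher bounds of Yin et al. [7] and Khim and Loh [8], and we use it in the same way.

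The inequality in Lemma 4.2 is not new: it follows from symmetrization and Maurer's vector contraction inequality [9]. Our proof adapts the term-by-term argument of Meir and Zhang [10] and Maurer [9], absorbing symmetrization into the same step. That a one-sided supremum suffices for an unbiased empirical risk is also standard [11, Chapter 26].

Our contribution is the treatment of clipping and the resulting single proof. We know of no proof of the theorems of [1] other than the original.

## 3 Preliminaries

### 3.1 Notation and Assumptions

**Problem Setting 3.1 (Adversarial Binary Classification).** Inputs lie in a set $\mathcal X\subseteq\mathbb R^d$ on which $\|\boldsymbol x\|_\infty\le C_x$. The two classes have priors $\pi_{\mathrm P},\pi_{\mathrm N}$ and distributions $p_{\mathrm P},p_{\mathrm N}$, and $p_{\mathrm U}=\pi_{\mathrm P}p_{\mathrm P}+\pi_{\mathrm N}p_{\mathrm N}$. For $k\in\{\mathrm P,\mathrm N,\mathrm U\}$, sample $k$ consists of $n_k$ points drawn from $p_k$, and all points are independent. We write $\mathbb E_k$ for expectation under $p_k$ and $\widehat{\mathbb E}_k$ for the average over sample $k$.

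For $1\le p\le\infty$ and $1/p+1/q=1$, the hypothesis class is

$$\mathscr G=\{g(\boldsymbol x)=\boldsymbol w^\top\boldsymbol x:\ \|\boldsymbol w\|_p\le W\}.$$

Fix $\beta,\varepsilon\ge0$. The losses satisfy the following conditions.

- **(Classification loss)** On the scores $g(\boldsymbol x)$ with $g\in\mathscr G$ and $\boldsymbol x\in\mathcal X$, each $\ell(\cdot,\pm1)$ is $L_\ell$-Lipschitz with values in $[0,C_\ell]$.
- **(TRADES term)** For arguments in an interval containing all clean and perturbed scores, $\ell_{\mathrm{KL}}$ is $L_{\mathrm{KL}}$-Lipschitz in each argument with values in $[0,C_{\mathrm{KL}}]$.

The hypotheses of [1] imply these conditions. We have made explicit the non-negativity of the losses and the independence of the samples, both of which [1] uses when it applies McDiarmid's inequality.

Throughout, $\sigma_i,\tau_i$ are independent uniform signs, independent of the data. The Rademacher complexity of $\mathscr G$ is

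$$\mathfrak R_{n,\nu}(\mathscr G)=\mathbb E\sup_{g\in\mathscr G}\frac1n\sum_{i=1}^n\sigma_i g(\boldsymbol x_i),\qquad \boldsymbol x_i\overset{\text{i.i.d.}}{\sim}\nu.$$

We fix $\delta\in(0,1)$ and abbreviate

$$\kappa_\delta=\sqrt{2\ln(2/\delta)},\qquad \rho=\varepsilon Wd^{1/q}.$$

### 3.2 The Three TRADES Risks

Put $\ell_\pm(g,\boldsymbol x)=\ell(g(\boldsymbol x),\pm1)$ and

$$\psi(g,\boldsymbol x)=\max_{\|\boldsymbol\eta\|_\infty\le\varepsilon}\ell_{\mathrm{KL}}\big(g(\boldsymbol x),g(\boldsymbol x+\boldsymbol\eta)\big).$$

The PU risks in [1] list the arguments of $\ell_{\mathrm{KL}}$ in the opposite order. Our assumptions are symmetric in the two arguments, so both orders are covered.

The empirical risks of [1, Eqs. (21), (25), (29)] are the following functions of $g$:

$$
\begin{aligned}
\widehat R_{\mathrm{PN}}&=\pi_{\mathrm P}\widehat{\mathbb E}_{\mathrm P}[\ell_++\beta\psi]+\pi_{\mathrm N}\widehat{\mathbb E}_{\mathrm N}[\ell_-+\beta\psi],\\
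\widehat R_{\mathrm{uPU}}&=\pi_{\mathrm P}\widehat{\mathbb E}_{\mathrm P}[\ell_+-\ell_-+\beta\psi]+\widehat{\mathbb E}_{\mathrm U}[\ell_-+\beta\psi],\\
\widehat R_{\mathrm{nnPU}}&=\widehat R_0+\max\big\{0,\ \widehat{\mathbb E}_{\mathrm U}[\ell_-]-\pi_{\mathrm P}\widehat{\mathbb E}_{\mathrm P}[\ell_-]\big\}=\max\{\widehat R_{\mathrm{uPU}},\widehat R_0\},
\end{aligned}\tag{1}
$$

where

$$\widehat R_0=\pi_{\mathrm P}\widehat{\mathbb E}_{\mathrm P}[\ell_++\beta\psi]+\widehat{\mathbb E}_{\mathrm U}[\beta\psi].$$

Removing all hats gives the population risks. For each method, let $\widehat g$ minimize its empirical risk $\widehat R$ over $\mathscr G$, and let $g^*$ minimize its population risk $R$. Its estimation error is

$$\mathcal E=R(\widehat g)-R(g^*).$$

All functions of $g$ in this note are continuous on the compact ball of weights. Hence minimizers exist and suprema are measurable.

## 4 Theoretical Analysis

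We first state the common error bound and then compare the methods. The proofs are collected in Appendix A.

### 4.1 Upper Bound on the Estimation Error of All Three Methods

**Theorem 4.1 (Upper Bound on the Estimation Error).** *In Problem Setting 3.1, define for $m\in\{1,2\}$*

$$B_k(m)=4(mL_\ell+2\beta L_{\mathrm{KL}})\,\mathfrak R_{n_k,p_k}(\mathscr G)+\frac{2\beta L_{\mathrm{KL}}\rho}{\sqrt{n_k}}+\frac{\kappa_\delta(mC_\ell+\beta C_{\mathrm{KL}})}{\sqrt{n_k}}.\tag{2}$$

*Each of the following holds with probability at least $1-\delta$:*

$$
\begin{aligned}
\mathcal E_{\mathrm{PN}}&\le\pi_{\mathrm P}B_{\mathrm P}(1)+\pi_{\mathrm N}B_{\mathrm N}(1),\\
\mathcal E_{\mathrm{uPU}}&\le\pi_{\mathrm P}B_{\mathrm P}(2)+B_{\mathrm U}(1),\\
\mathcal E_{\mathrm{nnPU}}&\le\pi_{\mathrm P}B_{\mathrm P}(2)+B_{\mathrm U}(1).
\end{aligned}
$$

**Interpretation and implications.** Enlarge $2\beta L_{\mathrm{KL}}$ to $4\beta L_{\mathrm{KL}}$ in the first term of (2), and to $8\beta L_{\mathrm{KL}}$ in the second. The three bounds then become exactly Eqs. (22), (26) and (30) of [1]. Thus Theorem 4.1 implies Theorems 5.2, 5.4 and 5.6 of [1] for every $p\ge1$. The uniform deviation lemmas of [1] are neither used nor reproved.

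**Auxiliary lemma.** The proof needs one estimate of an expected supremum.

**Lemma 4.2 (Replacement by Random Signs).** *Let $(f_i,a_i,b_i)$, $1\le i\le n$, be independent triples of uniformly bounded, continuous random functions on $\mathscr G$, independent of the signs. Suppose that for all $g,g'\in\mathscr G$,*

$$|f_i(g)-f_i(g')|\le|a_i(g)-a_i(g')|+|b_i(g)-b_i(g')|.$$

*Then*

$$\mathbb E\sup_g\sum_i\big(\mathbb Ef_i(g)-f_i(g)\big)\le4\,\mathbb E\sup_g\sum_i\sigma_ia_i(g)+4\,\mathbb E\sup_g\sum_i\tau_ib_i(g).$$

*(See Appendix A.2 for the lemma and Appendix A.3 for the theorem.)*

### 4.2 Sufficient Unlabeled Sample Size

For a constant $M>0$, put

$$
\begin{aligned}
\Gamma&=4(L_\ell+4\beta L_{\mathrm{KL}})M+8\beta L_{\mathrm{KL}}\rho+\kappa_\delta(C_\ell+\beta C_{\mathrm{KL}}),\\
\Lambda&=4L_\ell M+\kappa_\delta C_\ell.
\end{aligned}
$$

The two bounds to be compared are

$$V_{\mathrm{PN}}=\frac{\Gamma\pi_{\mathrm P}}{\sqrt{n_{\mathrm P}}}+\frac{\Gamma\pi_{\mathrm N}}{\sqrt{n_{\mathrm N}}},\qquad V_{\mathrm{PU}}=\frac{(\Gamma+\Lambda)\pi_{\mathrm P}}{\sqrt{n_{\mathrm P}}}+\frac{\Gamma}{\sqrt{n_{\mathrm U}}}.$$

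**Theorem 4.3 (Unlabeled Sample Size for a Smaller PU Bound).**

*(i) For every $p\ge1$ and $M>0$, we have $V_{\mathrm{PU}}<V_{\mathrm{PN}}$ if and only if*

$$\Delta:=\frac{\Gamma\pi_{\mathrm N}}{\sqrt{n_{\mathrm N}}}-\frac{\Lambda\pi_{\mathrm P}}{\sqrt{n_{\mathrm P}}}>0\qquad\text{and}\qquad\boxed{\,n_{\mathrm U}>(\Gamma/\Delta)^2\,}.\tag{3}$$

*(ii) Suppose that $\mathfrak R_{n_k,p_k}(\mathscr G)\le M/\sqrt{n_k}$ for each $k$. Then each of*

$$\mathcal E_{\mathrm{PN}}\le V_{\mathrm{PN}},\qquad\mathcal E_{\mathrm{uPU}}\le V_{\mathrm{PU}},\qquad\mathcal E_{\mathrm{nnPU}}\le V_{\mathrm{PU}}$$

*holds with probability at least $1-\delta$.*

*(iii) The hypothesis of (ii) holds with $M=WC_xd^{1/q}$ when $p\ge2$, and with $M=WC_xd^{1/q}\sqrt{2\ln(2d)}$ for every $p\ge1$.*

*(See Appendix A.4.)*

**Interpretation and implications.** Take $M=WC_xd^{1/q}$. Then $\Gamma$ is the constant $\Gamma_\delta$ of [1], and $V_{\mathrm{PN}},V_{\mathrm{PU}}$ are the right-hand sides of its Eqs. (35) and (36). The conditions in (3) are its Eqs. (37)–(39). So part (i) gives both parts of [1, Theorem 5.8], for every $p$. As in [1], the theorem compares upper bounds and does not order the errors themselves.

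To regard these right-hand sides as error bounds, [1, Eq. (32)] asserts the hypothesis of (ii) with $M=WC_xd^{1/q}$ for all $p\ge1$. Part (iii) confirms this for $p\ge2$, which includes the value $p=2$ used in the numerical study of [1]. For $p<2$, part (iii) supplies a larger constant. Some correction is unavoidable, as the next result shows.

**Proposition 4.4 (Failure of the Uncorrected Constant).** *Let $p=1$ and $M=WC_x$. For every $\delta\in(0,1)$, there is an instance of Problem Setting 3.1 with $\Pr(\mathcal E_{\mathrm{PN}}>V_{\mathrm{PN}})>\delta$.*

*(See Appendix A.5. The other proofs do not depend on this example.)*

## 5 Conclusion

The estimation error bounds for supervised TRADES, uPU+TRADES and nnPU+TRADES all follow from one supremum, and the sample-size threshold follows from them by subtraction. Table 1 records what the new proof saves.

**Table 1** Ingredients of the proofs of the three estimation error bounds.

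| | Proof in [1] | This note |
|---|---|---|
| Uniform deviations | Three two-sided lemmas | One one-sided supremum |
| Ghost-sample arguments | Three | None |
| Clipping in nnPU | Four suprema, Eqs. (A31)–(A39) | One line, Eq. (A2) below |
| Results quoted without proof | Scalar contraction, vector contraction, adversarial Rademacher bound, McDiarmid | McDiarmid |

## Appendix A Proofs of Theoretical Analysis

### A.1 Background / Tool Box

**Theorem A.1 (McDiarmid's Inequality [12]).** *Let $Z$ be a measurable function of finitely many independent random variables. Suppose that changing the $i$th variable changes $Z$ by at most $c_i$. Then for $\gamma\in(0,1)$, with probability at least $1-\gamma$,*

$$Z\le\mathbb EZ+\sqrt{\tfrac12\ln(1/\gamma)\textstyle\sum_ic_i^2}.$$

### A.2 Proof of the Lemma "Replacement by Random Signs" (Lemma 4.2)

*Proof.* Put $Y_i=4(\sigma_ia_i+\tau_ib_i)$. We replace the terms $\mathbb Ef_i-f_i$ by $Y_i$ one at a time.

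Fix $i$ and drop it from the notation. For real $u,v$ we have $\mathbb E|\sigma u+\tau v|=\max\{|u|,|v|\}\ge(|u|+|v|)/2$. The hypothesis therefore gives

$$2\big(f(g)-f(g')\big)\le\mathbb E_{\sigma,\tau}|Y(g)-Y(g')|.\tag{A1}$$

For any fixed continuous function $H$ on $\mathscr G$,

$$
\begin{aligned}
2\,\mathbb E\sup(H+\mathbb Ef-f)
&\le\mathbb E\sup(H+2f)+\mathbb E\sup(H-2f)\\
&=\mathbb E\sup_{g,g'}\big[H(g)+H(g')+2\big(f(g)-f(g')\big)\big]\\
&\le\mathbb E\sup_{g,g'}\big[H(g)+H(g')+|Y(g)-Y(g')|\big]\\
&=\mathbb E\sup(H+Y)+\mathbb E\sup(H-Y)=2\,\mathbb E\sup(H+Y).
\end{aligned}
$$

The first line writes $2(H+\mathbb Ef-f)=\mathbb E(H+2f)+(H-2f)$ and uses $\sup\mathbb E\le\mathbb E\sup$. The third uses (A1) and $\sup\mathbb E\le\mathbb E\sup$ again. In the last line, the absolute value can be dropped because $g$ and $g'$ may be exchanged, and $-Y$ has the same law as $Y$.

Apply this for $i=1,\dots,n$ in turn, conditioning on all variables with index other than $i$ and taking

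$$H=\sum_{j<i}Y_j+\sum_{j>i}(\mathbb Ef_j-f_j).$$

We obtain $\mathbb E\sup\sum_i(\mathbb Ef_i-f_i)\le\mathbb E\sup\sum_iY_i$. Splitting the last supremum into its $a$ and $b$ parts proves the lemma. □

### A.3 Proof of Theorem 4.1

*Proof.* We treat the three methods together, in three steps.

**(i) Reduction to one supremum**

Let $(A,A')$ be $(R_{\mathrm{PN}},R_{\mathrm{PN}})$ for PN, $(R_{\mathrm{uPU}},R_{\mathrm{uPU}})$ for uPU, and $(R_{\mathrm{uPU}},R_0)$ for nnPU. Their empirical versions $\widehat A,\widehat A'$ are unbiased. Since $R_{\mathrm{uPU}}-R_0=\pi_{\mathrm N}\mathbb E_{\mathrm N}[\ell_-]\ge0$, Eq. (1) shows that in every case

$$\widehat R=\max\{\widehat A,\widehat A'\},\qquad R=A\ge A'.$$

Define

$$D=\sup_g(A-\widehat A)(g),\qquad Z=D+(\widehat A-A)(g^*),\qquad Z'=D+(\widehat A'-A')(g^*).$$

Then $\mathbb EZ=\mathbb EZ'=\mathbb ED$, and

$$R(\widehat g)\le D+\widehat A(\widehat g)\le D+\widehat R(\widehat g)\le D+\widehat R(g^*)\le R(g^*)+\max\{Z,Z'\}.\tag{A2}$$

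**(ii) McDiarmid's inequality**

Write $\widehat A=\sum_k\alpha_k\widehat{\mathbb E}_k[\phi_k]$ as in (1). Here $k$ runs over the two samples in use, and $(\alpha_{\mathrm P},\alpha_{\mathrm N},\alpha_{\mathrm U})=(\pi_{\mathrm P},\pi_{\mathrm N},1)$. Let $m_k$ count the classification losses in $\phi_k$, so that $m_k=2$ for the positive sample of a PU method and $m_k=1$ otherwise.

The function $\phi_k$ takes values in an interval of length $C_k=m_kC_\ell+\beta C_{\mathrm{KL}}$, and so does its counterpart in $\widehat A'$. Changing one point of sample $k$ therefore changes each of $D$, $\widehat A(g^*)$ and $\widehat A'(g^*)$ by at most $\alpha_kC_k/n_k$. It changes $Z$ and $Z'$ by at most twice that amount.

Apply Theorem A.1 to $Z$ and to $Z'$ with $\gamma=\delta/2$. By (A2), with probability at least $1-\delta$,

$$\mathcal E\le\mathbb ED+\kappa_\delta\Big(\sum_k\frac{\alpha_k^2C_k^2}{n_k}\Big)^{1/2}\le\mathbb ED+\kappa_\delta\sum_k\frac{\alpha_kC_k}{\sqrt{n_k}}.\tag{A3}$$

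**(iii) The mean of the supremum**

Put $r(g)=\varepsilon\|\boldsymbol w\|_1$, which lies in $[0,\rho]$ by Hölder's inequality. As $\boldsymbol\eta$ ranges over its ball, $\boldsymbol w^\top\boldsymbol\eta$ fills the interval $[-r(g),r(g)]$. Hence

$$\psi(g,\boldsymbol x)=\max_{|t|\le1}\ell_{\mathrm{KL}}\big(g(\boldsymbol x),\,g(\boldsymbol x)+t\,r(g)\big).$$

Two maxima over $t$ differ by at most the largest difference at a common $t$. The Lipschitz assumptions thus give

$$|\phi_k(g,\boldsymbol x)-\phi_k(g',\boldsymbol x)|\le L_k|g(\boldsymbol x)-g'(\boldsymbol x)|+\beta L_{\mathrm{KL}}|r(g)-r(g')|,$$

where $L_k=m_kL_\ell+2\beta L_{\mathrm{KL}}$.

Apply Lemma 4.2 with one triple for each point $\boldsymbol x$ of each sample $k$, namely

$$\big(f(g),a(g),b(g)\big)=\frac{\alpha_k}{n_k}\big(\phi_k(g,\boldsymbol x),\ L_k\,g(\boldsymbol x),\ \beta L_{\mathrm{KL}}\,r(g)\big),$$

and split each resulting supremum by sample. The $a$ terms give Rademacher complexities by definition. For the $b$ terms, the sum $T=\sum_{i=1}^{n_k}\tau_i$ is symmetric with $\mathbb ET^2=n_k$, so

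$$\mathbb E\sup_g r(g)T\le\rho\,\mathbb E\max\{T,0\}=\frac\rho2\,\mathbb E|T|\le\frac\rho2\sqrt{n_k}.$$

Therefore

$$\mathbb ED\le\sum_k\alpha_k\Big(4L_k\,\mathfrak R_{n_k,p_k}(\mathscr G)+\frac{2\beta L_{\mathrm{KL}}\rho}{\sqrt{n_k}}\Big).$$

Inserting this into (A3) gives $\mathcal E\le\sum_k\alpha_kB_k(m_k)$, which is the claim for each method. □

### A.4 Proof of Theorem 4.3

*Proof.* (i) We have $V_{\mathrm{PN}}-V_{\mathrm{PU}}=\Delta-\Gamma/\sqrt{n_{\mathrm U}}$. Since $\Gamma>0$, this is positive exactly when (3) holds.

(ii) The hypothesis and (2) give $B_k(m)\le(\Gamma+(m-1)\Lambda)/\sqrt{n_k}$. Now apply Theorem 4.1.

(iii) Let $\boldsymbol S=\sum_{i=1}^n\sigma_i\boldsymbol x_i$. By duality, $\mathfrak R_{n,\nu}(\mathscr G)=(W/n)\,\mathbb E\|\boldsymbol S\|_q$. If $p\ge2$, then $q\le2$, and Jensen's inequality gives

$$\mathbb E\|\boldsymbol S\|_q\le\Big(\sum_{j=1}^d(\mathbb ES_j^2)^{q/2}\Big)^{1/q}\le d^{1/q}C_x\sqrt n.$$

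For general $p$, use $\|\boldsymbol S\|_q\le d^{1/q}\|\boldsymbol S\|_\infty$. For $\lambda>0$, Jensen's inequality and $\cosh u\le e^{u^2/2}$ give

$$e^{\lambda\mathbb E\|\boldsymbol S\|_\infty}\le\sum_{j=1}^d\mathbb E\big(e^{\lambda S_j}+e^{-\lambda S_j}\big)\le2d\,e^{\lambda^2nC_x^2/2}.$$

Taking $\lambda=\sqrt{2\ln(2d)/n}\,/C_x$ yields $\mathbb E\|\boldsymbol S\|_\infty\le C_x\sqrt{2n\ln(2d)}$. □

### A.5 Proof of Proposition 4.4

*Proof.* Take $W=C_x=\varepsilon=1$, equal priors, and $n_{\mathrm P}=n_{\mathrm N}=n$. Use the hinge loss, which equals $1-yu$ on the clean scores $u\in[-1,1]$. All perturbed scores lie in $[-2,2]$. Let $\ell_{\mathrm{KL}}$ be the Bernoulli KL divergence with logits truncated to that interval, so that it is bounded and Lipschitz. Choose $\beta=1/(8C_{\mathrm{KL}})$, which gives $0\le\beta\psi\le1/8$.

Since $d^{1/q}=1$, the value $V_{\mathrm{PN}}=\Gamma/\sqrt n$ does not depend on $d$. Fix $n$ so large that $V_{\mathrm{PN}}<1/4$.

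Given the label $y$, let $x_1=y/2$ and let $x_2,\dots,x_d$ be independent uniform signs. The population classification risk is $1-w_1/2$, so $R(g^*)\le5/8$. The empirical classification risk is at least

$$1-\frac{|w_1|}2-\sum_{j\ge2}|w_j|\ge\frac{|w_1|}2.$$

With probability $1-(1-4^{-n})^{d-1}$, some coordinate $j\ge2$ equals the label at all $2n$ training points. On this event, the classifier $g(\boldsymbol x)=x_j$ has $\widehat R(g)\le1/8$. Every empirical minimizer then has $|w_1|\le1/4$, so $R(\widehat g)\ge7/8$ and $\mathcal E_{\mathrm{PN}}\ge1/4>V_{\mathrm{PN}}$. The probability of the event tends to $1$ as $d\to\infty$. □
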